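# Counting Information Regularized Labelings by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Corduneanu and Jaakkola that bounds the number of binary labelings with a small information regularizer. We average the labelings that have the same majority in every region and apply subadditivity of entropy once. The argument needs no subcovers, no separate count for each component, and no estimate of binomial sums. It also strengthens the theorem by removing the covering constant.

## 1 Introduction

Information regularization [1, 2, 3, 4] is a method of semi-supervised learning that penalizes variation of the labels inside prescribed sets of points, called regions. To measure how restrictive the penalty is, Corduneanu and Jaakkola [3, Theorem 2] bounded the number of binary labelings whose penalty is at most $I$. We know of no proof other than theirs. It first groups the regions into components that must share a majority label. For each component it then chooses a minimal subcover, bounds the fraction of minority points, and counts their placements with a binomial estimate. Finally it multiplies the counts and converts the exponent back into an entropy.

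We keep the first observation, which we prove again below, and replace the remaining steps with one chain of inequalities. The tool is classical: the size of a set of binary vectors is controlled by the entropies of the coordinates of its mean. It gives the standard bound on the size of a Hamming ball [5, Theorem 3.1] and is closely related to maximum entropy counting of 0-1 points in polytopes [6]. Our contribution is to notice that, once the majorities are fixed, it applies to all the overlapping regions at once.

We first state the counting problem, then prove the bound, and close with two extensions that the proof does not depend on.

## 2 The counting problem

The setting is that of [3]. A set $\mathcal S$ of $n$ points is covered by a family $\mathcal R$ of $m$ regions. The regions have probabilities $P(R)>0$ that sum to one. Points have uniform weights $P(x|R)=1/|R|$ for $x\in R$, and weight zero otherwise. The standing requirement of [3] is

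$$
\sum_{R\in\mathcal R}P(R)P(x|R)=\frac1n\qquad\text{for every }x\in\mathcal S. \tag{1}
$$

For a function $q:\mathcal S\to[0,1]$, write $q(R)=\sum_x P(x|R)q(x)$. Let $h$ be the binary entropy in bits. It is concave, symmetric about $1/2$, and increasing on $[0,1/2]$. Under a hard labeling $y:\mathcal S\to\{0,1\}$, the mutual information between a random point of $R$ and its label is $h(y(R))$, so the regularizer is

$$
J(y)=\sum_{R\in\mathcal R}P(R)\,h(y(R)). \tag{2}
$$

Call $y$ *feasible* if $J(y)\le I$, and let $N(I)$ be the number of feasible labelings. The terms of (2) are non-negative, so a feasible $y$ satisfies

$$
P(R)\,h(y(R))\le I\qquad\text{for every }R\in\mathcal R. \tag{3}
$$

The bound of [3] involves two quantities. The first, $t(\mathcal R)$, is the minimum of $\frac1n\sum_{R\in\mathcal R'}|R|$ over subfamilies $\mathcal R'$ that cover $\mathcal S$. Clearly $t(\mathcal R)\ge1$.¹ For the second, let $g_R(I)$ be the largest $u\in[0,1/2]$ with $P(R)h(u)\le I$, and call two regions *linked* if

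$$
|R\cap R'|>g_R(I)\,|R|+g_{R'}(I)\,|R'|. \tag{4}
$$

Then $C(I)$ is the number of connected components of the graph of links.

As $I\to0$ the right side of (4) tends to zero, so for small $I$ two regions are linked exactly when they intersect. Hence $C(I)\to1$ whenever the intersection graph of the regions is connected. Connectedness is implicit in [3] and is necessary for this limit, since $c$ components give $N(0)=2^c$. The inequalities below hold with or without it.

## 3 Averaging and the number of labelings

We use two basic properties of Shannon entropy $H$ [7]. A uniform element of a finite set $A$ has entropy $\log_2|A|$, and the entropy of a random vector is at most the sum of the entropies of its coordinates. The outer inequality in the following statement is Theorem 2 of [3].

**Theorem 1** *For every $I\ge0$,*

$$
\log_2N(I)\;\le\;C(I)+I\,n\,m\;\le\;C(I)+\frac{I\,n\,t(\mathcal R)}{\min_RP(R)}.
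$$

**Proof** Define the *pattern* of $y$ to be the set of regions with $y(R)>1/2$. Suppose that $y$ is feasible and $y(R)\le1/2<y(R')$. By (3), $R$ has at most $g_R(I)|R|$ ones and $R'$ has at most $g_{R'}(I)|R'|$ zeros. Each point of $R\cap R'$ is of one of these two kinds, so $R$ and $R'$ are not linked. The pattern is therefore a union of components. It follows that a largest set $A$ of feasible labelings with a common pattern has $|A|\ge2^{-C(I)}N(I)$.

Let $Y$ be uniform on $A$, and let $q(x)=\Pr[Y(x)=1]$ be the average labeling. For each $R$, the numbers $y(R)$, $y\in A$, lie on one side of $1/2$, where $h$ is monotone. Their average $q(R)$ therefore also satisfies $P(R)h(q(R))\le I$. Using in turn subadditivity, (1), and concavity of $h$, we get

$$
\begin{aligned}
\log_2|A|=H(Y)\le\sum_xh(q(x))&=n\sum_RP(R)\sum_xP(x|R)\,h(q(x))\\
&\le n\sum_RP(R)\,h(q(R))\;\le\;I\,n\,m.
\end{aligned} \tag{5}
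$$

This proves the first inequality. The second holds because $m\min_RP(R)\le1\le t(\mathcal R)$. $\square$

No bound on binomial sums is hidden in (5). For a single region, (5) is itself the usual proof that $\sum_{i\le k}\binom ni\le2^{nh(k/n)}$ for $k\le n/2$. The whole count thus takes about as much work as the one auxiliary estimate in the original argument.²

A single region also shows that the term $Inm$ cannot be multiplied by a constant smaller than one. In that case $C(I)=m=1$, and $I=h(k/n)$ gives $N(I)\ge\binom nk\ge2^{In}/(n+1)$ [7].

## 4 Extensions

### 4.1 Other weights

Let $M(I)$ be the number of patterns of feasible labelings, so that $|A|\ge N(I)/M(I)$. Uniform weights were used only to show that $M(I)\le2^{C(I)}$. For arbitrary distributions $P(x|R)$ satisfying (1), we therefore still have

$$
\log_2N(I)\le\log_2M(I)+I\,n\,m. \tag{6}
$$

Alternatively, we can keep uniform weights and drop (1), which the proof in [3] does not invoke. Take a cover $\mathcal R'$ attaining $t(\mathcal R)$ and replace (5) by

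$$
H(Y)\le\sum_{R\in\mathcal R'}\sum_{x\in R}h(q(x))\le\sum_{R\in\mathcal R'}|R|\,h(q(R))\le\frac{I\,n\,t(\mathcal R)}{\min_RP(R)}. \tag{7}
$$

This gives the bound of [3] in that generality as well.

### 4.2 Logarithmic dependence on the smallest weight

The last step of (5) allows each region the entire budget $I$. Using the sum (2) instead reduces the dependence on $p=\min_RP(R)$ from $1/p$ to $\log(1/p)$.

**Proposition 2** *For any weights satisfying (1) and every $I\ge0$,*

$$
\log_2N(I)\le\log_2M(I)+I\,n\left(1+\tfrac12\log_2\frac ep\right).
$$

**Proof** Keep $A$ and $q$ as above. For $z:\mathcal S\to[0,1]$, put $u_R(z)=\min\{z(R),1-z(R)\}$ and $u(z)=\sum_RP(R)u_R(z)\le1/2$. The labelings in $A$ share a pattern, so $u(q)$ is the average of $u(y)$ over $A$. Choose $y\in A$ with $u(y)\ge u(q)$, and abbreviate $u=u(y)$ and $u_R=u_R(y)$. By (5) and the symmetry, concavity and monotonicity of $h$,

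$$
\log_2|A|\le n\sum_RP(R)\,h(u_R(q))\le n\,h(u(q))\le n\,h(u).
$$

We may assume $u>0$. Since $u\ge p\,u_R$ for each $R$, and $y$ is feasible,

$$
u\log_2\frac1u\le\sum_{R:\,u_R>0}P(R)\,u_R\log_2\frac1{p\,u_R}\le I+u\log_2\frac1p.
$$

Adding $(1-u)\log_2\frac1{1-u}\le u\log_2e$ gives $h(u)\le I+u\log_2(e/p)$. Finally $u\le I/2$, because $h(v)\ge2v$ on $[0,1/2]$. $\square$

The logarithm in Proposition 2 is needed. Place $n\ge6$ points on a cycle and take as regions the $n$ arcs of five consecutive points, with all weights uniform. Set $I=5h(1/5)/n$. The $2n$ labelings that differ from a constant at exactly one point are feasible.

Every feasible labeling is constant on some arc, since otherwise $J\ge h(1/5)>I$. By symmetry, suppose that this arc has no ones. The number of ones changes by at most one between neighboring arcs. An arc with a majority of ones would thus force five distinct arcs with $1,2,3,2,1$ ones, which together cost more than $I$. Hence $M(I)=2$ and $\log_2(N(I)/M(I))\ge\log_2n=\log_2(1/p)$, although $In<4$.

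## 5 Discussion

The constraints (3) become convex once the majority of each region is fixed. The average of the labelings with a given pattern then obeys the same constraints, and this one soft labeling bounds their number. The argument recovers the theorem of [3] with the same $C(I)$ and without $t(\mathcal R)$. It does rely on the labels being binary. With three or more labels, the distributions with bounded entropy and a given most likely label need not form a convex set.

## Footnotes

¹ In [3] this average multiplicity is first defined for each component separately. Theorem 1 uses only $t\ge1$, so it also covers the reading in which $t(\mathcal R)$ is the maximum over components.

² The estimate quoted in [3] is $\sum_{i\le k}\binom ni\le(2n/k)^k$. As printed it fails for $k=6$ and large $n$, where the two sides grow as $n^6/720$ and $n^6/729$. Substituting the entropy bound repairs that step.
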